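\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{cor}[theorem]{{\sc Corollary}}
\newtheorem{lemma}[theorem]{{\sc Lemma}}
\newtheorem{prop}[theorem]{{\sc Proposition}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{{\sc Remark}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dK}{d_{\mathcal{K}}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\providecommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\phi}{\varphi}

\begin{document}
\title[Random sums with a dependent index]{Halving the last summand: optimal Berry-Esseen bounds under third moments for random sums with a permutation invariant index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study random sums of centered i.i.d. random variables with a finite third moment whose index $N$ is a permutation invariant stopping time: the event $\{N\leq n\}$ may depend in any way on the first $n$ observations, but not on their order. If $N\geq m$, the error of normal approximation can be of order $m^{-1/6}$. We prove that halving the last summand and self-normalizing restores the Berry-Esseen bound of the optimal order $m^{-1/2}$, with one absolute constant for all such indices. There is a similar correction for known variance. For the uncorrected sum we show that the whole loss is carried by its first two moments. This determines its distance to the normal law, up to constant factors and an additive term of order $m^{-1/2}$, for each individual index and distribution.
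\end{abstract}

\maketitle

\section{Introduction}\label{intro}
Let $X_1,X_2,\dotsc$ be centered i.i.d. random variables with variance $\sigma^2>0$ and $\beta:=E\abs{X_1}^3/\sigma^3<\infty$, and consider the random sum
\[S_N=\sum_{j=1}^N X_j\,.\]
If the index $N\geq1$ is independent of the summands, one can condition on it. In this way D\"obler \cite{Dob12} showed that $S_N$ is within Kolmogorov distance $C\beta E[N^{-1/2}]$ of a normal scale mixture, a quantitative counterpart of the transfer theorems in \cite{GneKo}. The later bounds of \cite{Dob15,Gau} also assume independence. Often, however, the same observations determine both the summands and the index, as when one samples until a budget is used up or until enough successes have been seen.

For dependent indices, Landers and Rogge \cite{LaRo} found the sharp general rate in Anscombe's theorem \cite{Ans}. It requires $N$ to be concentrated, and it is only $(E[N])^{-1/4}$ when the fluctuations of $N$ are of order $(E[N])^{1/2}$. Better rates are known in particular models. For regenerative processes, see \cite{Bol,GuPe}, where moments of the cycle lengths enter the bounds. For boundary crossing times there are Edgeworth expansions under smoothness and moment conditions \cite{WoKe,LaWa}, and Woodroofe \cite{Woo} improves the normal approximation by correcting the mean and the variance in a way that depends on the stopping rule.

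Here we treat all stopping times for which the event $\{N\leq n\}$ does not depend on the order of the first $n$ observations. Following \cite{NiTc}, we call them \textit{permutation invariant}. Examples are independent indices, first passage times of renewal processes, and the first time at which the sample has any given increasing property. First passage times of walks with steps of both signs are in general not of this type. Some restriction is needed: if one stops at time $m$ when $S_m>0$ and at time $2m$ otherwise, then $P(S_N>0)\to5/8$.

Even in this class the Berry-Esseen theorem fails. With $N\geq m$ and $\beta$ bounded, the distance of $S_N/(\sigma\sqrt N)$ to the standard normal law can be of order $m^{-1/6}$. Our main result is that one correction, which requires no knowledge of the stopping rule, removes this loss. For every permutation invariant stopping time $N\geq m$,
\begin{equation}\label{main}
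\sup_{z\in\R}\Biggl|P\Biggl(\frac{X_1+\dots+X_{N-1}+\frac12X_N}{\bigl(X_1^2+\dots+X_{N-1}^2+\frac14X_N^2\bigr)^{1/2}}\leq z\Biggr)-\Phi(z)\Biggr|\leq\frac{C\beta}{\sqrt m}
\end{equation}
with an absolute constant $C$. This is the bound that Bentkus and G\"otze \cite{BeGo} proved for samples of fixed size. No concentration or moment of $N$ and no smoothness of the distribution are assumed. Our second result says that the uncorrected quotient $S_N/(\sigma\sqrt N)$ is within $C\beta/\sqrt m$ of the normal law with its own mean and variance. Hence these two moments decide whether the classical rate holds for a given index.

The special role of the last observation is familiar from unbiased estimation, where it is dropped \cite{Hal,Pat}. Our proofs combine an exact identity, obtained by exchanging it with the other observations, with Stein's method and its concentration inequality approach \cite{CGS}. Section \ref{setup} contains the general theorems and their proofs. In Section \ref{apps} we specialize to several classes of indices and show that the correction is necessary.

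\section{Abstract approximation results}\label{setup}
Let $\eta_0,\eta_1,\eta_2,\dotsc$ be independent random elements. The \textit{observations} $\eta_1,\eta_2,\dotsc$ are identically distributed, and $\eta_0$ allows for randomization. The summand $X_j$ is a fixed measurable function of $\eta_j$, with moments as in the introduction. We assume that $N$ takes values in $\{1,2,\dotsc\}$ and that, for each $n$, the indicator
\[I_n:=1_{\{N>n\}}\]
is a measurable function of $\eta_0,\dotsc,\eta_n$ which is symmetric in $\eta_1,\dotsc,\eta_n$. Then $N\wedge m$ and $N\vee m$ have the same property. With $V_n:=\sum_{j\leq n}X_j^2$ and $0/0:=0$, put
\[T:=\frac{S_N}{\sigma\sqrt N}\,,\qquad T^*:=\frac{S_N-X_N/2}{\sqrt{N\sigma^2+X_N^2/4}}\,,\qquad \hat T:=\frac{S_N-X_N/2}{\sqrt{V_{N-1}+X_N^2/4}}\,.\]
Our bounds are expressed through
\[\eps:=\frac{X_N}{\sigma\sqrt N}\qquad\text{and}\qquad\La:=\beta E\bigl[N^{-1/2}\bigr]+E\abs{\eps}^3\,.\]
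If $N\geq m$, then $E\abs\eps^3\leq\beta\sum_{n\geq m}n^{-3/2}$, so that
\begin{equation}\label{pilot}
\La\leq4\beta/\sqrt m\,.
\end{equation}
We write $\dK$ for the Kolmogorov distance and $\zeta$ for a standard normal variable, with distribution function $\Phi$ and density $\phi$. The centered normal density with variance $s$ is $\phi_s$. Constants $C$, and those implied by $O(\cdot)$, are absolute unless stated otherwise.

\begin{theorem}[Berry-Esseen bound for the corrected sums]\label{pivot}
Under the above assumptions,
\[\dK(T^*,\zeta)+\dK(\hat T,\zeta)\leq C\La\,.\]
\end{theorem}

\begin{theorem}[Expansion for the uncorrected sum]\label{expansion}
Under the above assumptions, let $z:[1,\infty)\to\R$ be a $C^1$ function with $t\abs{z'(t)}\leq\abs{z(t)}$. Then
\[\Bigl|P\bigl(T\leq z(N)\bigr)-E\Bigl[\Phi(z(N))-\phi(z(N))\Bigl(T+\frac{z(N)}2(T^2-1)\Bigr)\Bigr]\Bigr|\leq C\La\,.\]
\end{theorem}

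\begin{cor}\label{twomoments}
Let $\kappa_1:=E[T]$ and $\kappa_2:=E[T^2]-1$. Then
\begin{enumerate}[{\normalfont(a)}]
\item $C^{-1}(\abs{\kappa_1}+\abs{\kappa_2})-C\La\leq\dK(T,\zeta)\leq\abs{\kappa_1}+\abs{\kappa_2}+C\La$,
\item $\abs{\kappa_1}\leq\La^{1/3}$ and $\abs{\kappa_2}\leq C(\La^{2/3}+\La)$,
\item $\dK\bigl(T,\,E[T]+\sqrt{\Var(T)}\,\zeta\bigr)\leq C\La$.
\end{enumerate}
\end{cor}

\begin{remark}
Theorem \ref{pivot} and \eqref{pilot} give \eqref{main}. The choice $z(t)=x/(\sigma\sqrt t)$ in Theorem \ref{expansion} gives an expansion of $P(S_N\leq x)$. For an independent index the two correction terms have mean zero and $\La\leq2\beta E[N^{-1/2}]$. So we recover \cite[Corollary 2.4(b)]{Dob12}, up to the value of the constant.
\end{remark}

\subsection{An exchange identity}
From now on let $\sigma=1$, so that $\beta\geq1$, and let $X$ be a generic summand. For a function $g$ of $X$ we write $g_j:=g(X_j)$, $S^g_n:=\sum_{j\leq n}g_j$ and $\tilde g:=g_{N+1}$. The variable $\tilde X$ is distributed as $X$ and is independent of the $\sigma$-field $\mathcal F_N$ of events up to time $N$. We abbreviate $\theta:=N/(N+1)$ and $Q:=V_N/N$.

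We split $X$ according to its size. Put $X^{(0)}:=X$ and, for $k\geq1$,
\[\ell_k:=2^{k+1}\beta\,,\quad x_k:=E\bigl[X\bigm|\abs X\leq\ell_k\bigr]\,,\quad X^{(k)}:=X1_{\{\abs X>\ell_k\}}+x_k1_{\{\abs X\leq\ell_k\}}\,.\]
These variables are centered; let $v_k$ be their variances. Since $P(\abs X>\ell_k)\leq1/16$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{vk}
x_k^2\leq v_k\leq\tfrac{16}{15}E\bigl[X^21_{\{\abs X>\ell_k\}}\bigr]\leq\tfrac13\qquad(k\geq1)\,.
\end{equation}
The difference $X^{(k)}-X^{(k+1)}$ is centered and bounded by $2\ell_{k+1}$. It vanishes outside a set on which $X^{(k+1)}$ is constant, so it is orthogonal to $X^{(k+1)}$. For the first step we write
\[A:=X-X^{(1)}\,,\quad B:=X^{(1)}\,,\quad v:=v_1\,,\quad\alpha^2:=E[A^2]=1-v\geq\tfrac23\,.\]
Thus $\abs A\leq8\beta$, $\abs A\leq\abs X+1$ and $\abs B\leq\abs X\vee1$.

\begin{lemma}\label{exchange}
Let $N$ be bounded. Let $K_n(x,y)$ be a symmetric function of $X_1,\dotsc,X_n$ which is antisymmetric in two further arguments $x,y$, and assume that $K_n(X_1,X_2)$ is integrable for $n\geq2$. Then
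\[E\Bigl[\frac1N\sum_{j=1}^NK_N(X_j,X_N)\Bigr]=E\bigl[\theta K_{N+1}(X_{N+1},X_N)\bigr]\,.\]
\end{lemma}

\begin{proof}
The event $\{N=1\}$ contributes nothing to the left hand side. For $n\geq2$, symmetry in the first $n-1$ observations shows that $\{N=n\}$ contributes
\[\tfrac{n-1}nE\bigl[K_n(X_{n-1},X_n)(I_{n-1}-I_n)\bigr]\,.\]
Exchanging $\eta_{n-1}$ and $\eta_n$ leaves $I_n$ and $I_{n-2}$ unchanged. So $K_n(X_{n-1},X_n)$ is orthogonal to both, and we may replace $I_n$ by $I_{n-2}$. The contribution becomes $\frac{n-1}nE[K_n(X_n,X_{n-1})1_{\{N=n-1\}}]$. Now sum over $n$.
\end{proof}

Let $g$ be centered, and let $\Psi_n(x)$ be a symmetric function of $X_1,\dotsc,X_n$ with a real parameter $x$. Write $\Delta\Psi:=\Psi_{N+1}-\Psi_N$. Let $\nu$ be the law of $B$ and $\nu_N$ the empirical law of $B_1,\dotsc,B_N$. The kernel $g(x)\Psi_n(B(y))-g(y)\Psi_n(B(x))$ yields
\begin{equation}\label{M}
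E\Bigl[\frac{S^g_N}N\Psi_N(B_N)\Bigr]=E\bigl[\theta\tilde g\,\Delta\Psi(B_N)\bigr]-E\bigl[\theta g_N\Delta\Psi(\tilde B)\bigr]+E\Bigl[g_N\!\int\Psi_N\,d(\nu_N-\theta\nu)\Bigr].
\end{equation}
If $\Psi_n$ does not depend on $x$, this reads
\begin{equation}\label{M0}
E\Bigl[\frac{S^g_N}N\Psi_N\Bigr]=E\bigl[\theta(\tilde g-g_N)\Delta\Psi\bigr]+E\Bigl[\frac{g_N\Psi_N}{N+1}\Bigr]\,.
\end{equation}

For $Z\in\{X,B\}$, let $\delta^Z$ be the empirical distribution function of $Z_1,\dotsc,Z_N$ minus the distribution function of $Z$. Define $\eps_B:=B_N/\sqrt N$ and
\[M:=\frac\beta{\sqrt N}+\frac1{N^{3/2}}\sum_{j=1}^N\abs{X_j}^3+\sqrt N\int x^2\bigl(\delta^X(x)^2+\delta^B(x)^2\bigr)dx\,.\]
Note that $\abs\eps^3\leq M$ and $\abs{\eps_B}^3\leq M$.

\begin{lemma}\label{moments}
Let $N$ be bounded.
\begin{enumerate}[{\normalfont(a)}]
\item If $g$ is centered and square integrable and $0\leq w_n-w_{n+1}\leq w_n/n$, then
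\[E\bigl[w_N(S^g_N)^2/N\bigr]\leq2E[g^2]\,E[w_N]+4E\bigl[w_Ng_N^2/N\bigr]\,.\]
\item $E[M]\leq C\La$.
\item $\abs{Q-1}+\int\abs{x\,\delta^B(x)}dx\leq CM^{2/3}$ and $\int\abs{\delta^B(x)}dx\leq C\bigl(M/(\beta\sqrt N)\bigr)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{M0} with $\Psi_n=w_nS^g_n$, the left hand side is at most
\[E[g^2]\,E[w_N]+2E\bigl[w_N\abs{g_NS^g_N}/N\bigr]\,.\]
Use $2\abs{g_NS_N^g}\leq\frac12(S^g_N)^2+2g_N^2$.

(b) By \eqref{M0} with $g=\abs X^3-\beta$ and $\Psi_n=n^{-1/2}$, the second term of $M$ has mean at most $2\La$. For $x>0$, part (a) with $g=1_{\{Z>x\}}-P(Z>x)$ and $w_n=n^{-1/2}$ gives
\[E\bigl[\sqrt N\delta^Z(x)^2\bigr]\leq6P(Z>x)E[N^{-1/2}]+4E\bigl[1_{\{Z_N>x\}}N^{-3/2}\bigr]\,.\]
Integrate against $x^2dx$, and argue in the same way for $x<0$.

(c) Splitting the integral at $\abs x=L$ gives
\[\int\abs{x\,\delta^Z(x)}dx\leq\bigl(2LM/\sqrt N\bigr)^{1/2}+C\sqrt NM/L\,.\]
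Take $L=\sqrt NM^{1/3}$ and note that $\abs{Q-1}\leq2\int\abs{x\,\delta^X(x)}dx$. Finally, $\delta^B$ is constant on $(-4\beta,x_1)$ and on $(x_1,4\beta)$. Hence $\int\abs{\delta^B}\leq3\int_{\abs x>2\beta}\abs{\delta^B}$, and the Cauchy-Schwarz inequality applies.
\end{proof}

We make two reductions. First, we may assume in all proofs that $N$ is bounded. Indeed, passing to $N\wedge n$ increases $\La$ by at most $2\beta/\sqrt n$. Lemma \ref{moments}(a) and Fatou's lemma give $E[T^2]<\infty$, and the sequence $S_n^2/n$ is uniformly integrable. So all the probabilities and expectations in our claims converge as $n\to\infty$.

Second, in the proofs of Theorems \ref{pivot} and \ref{expansion} we may assume that
\begin{equation}\label{m0}
N\geq m_0:=\lceil C_0\beta^2\rceil\,,
\end{equation}
where the absolute constant $C_0\geq1$ is chosen in Subsection \ref{proofpivot}. Indeed, passing to $N\vee m_0$ at most doubles $\La$, and $P(N<m_0)\leq C\La$. Lemma \ref{moments}(a) with $w_n=1\wedge\sqrt{m_0/n}$ and the inequality $w_N\eps^2\leq w_N+\abs\eps^3$ control the correction terms:
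\[E\bigl[m_0^{-1}S_{m_0}^21_{\{N<m_0\}}\bigr]\leq E\bigl[(1+T^2)1_{\{N<m_0\}}\bigr]\leq C\La\,.\]

Under \eqref{m0}, put $\la:=\La/\beta$, $Y:=S^B_N/\sqrt N$ and $R:=1+\abs{S^A_N}/\sqrt N+\abs Y$. Since $\eps^2\beta/\sqrt N\leq\abs\eps^3+\beta/\sqrt N$, Lemma \ref{moments}(a) gives
\begin{equation}\label{R}
E\bigl[(R^2+\eps^2+\eps_B^2)/\sqrt N\bigr]\leq C\la\,.
\end{equation}

\subsection{The bounded part of the summands}
We show that $S_N^A$ can be replaced by a conditionally normal variable, even when the event in question involves the last summand. Subscripts that are variables denote partial derivatives. A $C^1$ function $\gamma(q,t,x)$ of $q\geq0$, $t\geq m_0$ and $x\in\R$ is called a \textit{boundary} if, with an absolute constant,
\begin{equation}\label{bdry}
\sqrt t\bigl(\abs{\gamma_q}+\abs{\gamma_t}\bigr)\leq C\Bigl(1+\frac{\abs\gamma}{\sqrt t}\Bigr)\,,\qquad\abs{\gamma_x}\leq C\Bigl(1+\Bigl(1\wedge\frac{\abs x}{\sqrt t}\Bigr)\frac{\abs\gamma}{\sqrt t}\Bigr)\,.
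\end{equation}

\begin{prop}\label{gauss}
For every boundary $\gamma$,
\[\Bigl|P\bigl(S_N\leq\gamma(V_N,N,B_N)\bigr)-E\,\Phi\Bigl(\frac{\gamma(V_N,N,B_N)-S^B_N}{\alpha\sqrt N}\Bigr)\Bigr|\leq C\La\,.\]
\end{prop}

The proof needs two lemmas. Given a $C^1$ function $\chi(a,b,q,t,x)$, let
\[\Psi_n(x):=\chi(S^A_n,S^B_n,V_n,n,x)\,,\quad\nabla(x):=\chi(S^A_{N+1},S^B_{N+1},V_N,N,x)-\Psi_N(x)\,.\]

\begin{lemma}\label{parts}
If $\abs\chi/\sqrt t+\sqrt t(\abs{\chi_q}+\abs{\chi_t})+\abs{\chi_x}\leq L\bigl(1+(\abs a+\abs b)/\sqrt t\bigr)$, then
\[\Bigl|E\Bigl[\frac{S^A_N}N\Psi_N(B_N)\Bigr]-E\bigl[\theta\tilde A\,\nabla(B_N)\bigr]+E\bigl[\theta A_N\nabla(\tilde B)\bigr]\Bigr|\leq CL\La\,.\]
\end{lemma}

\begin{proof}
Use \eqref{M} with $g=A$, and recall that $\abs A\leq8\beta$. Uniformly in $x$,
\[\abs{\Delta\Psi(x)-\nabla(x)}\leq CL(1+\tilde X^2)\bigl(R+\abs{\tilde X}/\beta\bigr)/\sqrt N\,,\]
and this has mean at most $CL\la$ by \eqref{R}. By Lemma \ref{moments}(c),
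\[\beta\Bigl|\int\Psi_N\,d(\nu_N-\theta\nu)\Bigr|\leq L\beta R\Bigl(\int\abs{\delta^B}+\frac1{\sqrt N}\Bigr)\leq CL\Bigl(M+\frac{\beta R^2}{\sqrt N}\Bigr)\,,\]
which has mean at most $CL\La$.
\end{proof}

\begin{lemma}\label{conc}
Let $\gamma$ be a boundary and $D(x):=S_N-\gamma(V_N,N,x)$. For $r\geq\beta$ and $x\in\R$,
\[P\bigl(\abs{D(x)}\leq r\bigr)\leq Cr\la\qquad\text{and}\qquad P\bigl(\abs{D(B_N)}\leq r\bigr)\leq Cr\la\,.\]
\end{lemma}

\begin{proof}
We may assume $r\geq200\beta$. Choose a smooth odd function $\psi$ with $1_{[-2r,2r]}\leq\psi'\leq1_{[-3r,3r]}$ and $\abs{\psi''}\leq2/r$. Then $\chi:=\psi(a+b-\gamma)$ satisfies the hypothesis of Lemma \ref{parts} with $L=Cr/\beta$, because $\abs\gamma\leq\abs a+\abs b+3r$ wherever $\psi'\neq0$. For each $d\in\R$, the variable $A(\psi(d+X)-\psi(d+x_1))$ is nonnegative, and it equals $A^2$ if $\abs d\leq r$. As $A$ is centered, $\theta\alpha^2\geq1/3$ and $\abs\psi\leq3r$, we obtain
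\begin{equation}\label{conc1}
\tfrac13P\bigl(\abs{D(B_N)}\leq r\bigr)\leq E\bigl[\theta\tilde A\,\nabla(B_N)\bigr]\leq Cr\la+8\beta E\bigl|E[\nabla(\tilde B)\mid\mathcal F_N]\bigr|\,.
\end{equation}
For fixed $x$, Taylor's formula gives
\begin{equation}\label{conc2}
E\bigl|E[\nabla(x)\mid\mathcal F_N]\bigr|\leq r^{-1}E\bigl[\tilde X^21_{\{\abs{D(x)}\leq3r+\abs{\tilde X}\}}\bigr]\leq4\Theta(x)\,,
\end{equation}
where $\Theta(x):=\sup_{r\geq200\beta}P(\abs{D(x)}\leq r)/r<\infty$. Apply \eqref{conc1} to the boundary obtained by freezing the last argument of $\gamma$ at $x$. This gives $\Theta(x)\leq C\la+\frac{96}{200}\Theta(x)$, and the first claim follows.

For the second claim, note that $\tilde B=x_1$ unless $\abs{\tilde X}>4\beta$, and that $\abs{\nabla(x)}\leq\abs{\tilde X}1_{\{\abs{D(x)}\leq3r+\abs{\tilde X}\}}$. Conditioning on $\tilde X$ and using the first claim, we get
\[E\abs{\nabla(\tilde B)-\nabla(x_1)}\leq C\la E\bigl[\abs X(r+\abs X)1_{\{\abs X>4\beta\}}\bigr]\leq Cr\la/\beta\,.\]
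Insert this and \eqref{conc2}, with $x=x_1$, into \eqref{conc1}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{gauss}]
The function $f(w,y):=(\Phi(w\wedge y)-\Phi(w)\Phi(y))/\phi(w)$ solves Stein's equation $f_w-wf=1_{\{w\leq y\}}-\Phi(y)$, and $\abs f,\abs{f_w}\leq1$ by \cite[Lemma 2.3]{CGS}. For $w\neq y$ we have
\[f_y=\frac{\phi(y)}{\phi(w)}\bigl(1_{\{y<w\}}-\Phi(w)\bigr)\,,\]
\[f_{ww}=f+wf_w\,,\qquad f_{wy}=wf_y-\phi(y)\,,\qquad f_{yy}=-yf_y\,.\]
If $\abs y\leq\abs w$, then $\abs{f_y}\leq1$ by the bound on Mills' ratio. Otherwise $\abs{f_y}\leq e^{-(\abs y-\abs w)^2/2}$. Therefore
\begin{equation}\label{fy}
(1+\abs y)^j\abs{f_y}\leq C(1+\abs w)^j\qquad(j=0,1,2)\,.
\end{equation}
Comparing the jumps on the diagonal, we see that $f+(w-y)_+$ has a locally Lipschitz gradient. Its second derivatives are $O(1+\abs w)$.

Let $J$ be $[0,1]$ or $[-1,0]$, and define
\[\chi:=\frac{\sqrt t}\alpha\int_Jf\Bigl(\frac a{\alpha\sqrt t},\frac{\gamma+u\beta-b}{\alpha\sqrt t}\Bigr)du\,.\]
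This function is $C^1$, it satisfies $\abs{\chi_a}\leq C$, and
\begin{equation}\label{stein}
\alpha^2\chi_a-\frac at\chi=\int_J\Bigl(1_{\{a+b\leq\gamma+u\beta\}}-\Phi\Bigl(\frac{\gamma+u\beta-b}{\alpha\sqrt t}\Bigr)\Bigr)du\,.
\end{equation}
If $y$ denotes the second argument of $f$, then $\abs\gamma/\sqrt t\leq1+\abs y+\abs b/\sqrt t$. So \eqref{bdry} and \eqref{fy} show that Lemma \ref{parts} applies with $L=C$. Averaging over $u$ turns the kink of $f$ into a function of $d=a+b-\gamma$ whose second derivative is at most $C\beta^{-1}1_{\{\abs d\leq\beta\}}$ in absolute value.

Evaluate derivatives at $(S^A_N,S^B_N,V_N,N,x)$. The preceding bounds give
\begin{align*}
\nabla(x)&=\tilde A\chi_a(x)+\tilde B\chi_b(x)+\varrho(x)\,,\\
\abs{\varrho(x)}&\leq C(1+\tilde X^2)\Bigl(\frac R{\sqrt N}+\frac1\beta1_{\{\abs{D(x)}\leq\beta+\abs{\tilde X}\}}\Bigr)\,,\\
\abs{\chi_{bx}(x)}&\leq\frac{CR^2}{\sqrt N}+\frac C\beta1_{\{\abs{D(x)}\leq\beta\}}\Bigl(1+\frac{\abs xR}{\sqrt N}\Bigr)\quad\text{for almost all }x\,.
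\end{align*}
Conditioning on $\tilde X$ and using Lemma \ref{conc} and \eqref{R}, we find that $E\abs{\varrho(B_N)}$ and $E\abs{\varrho(\tilde B)}$ are at most $C\la E[(1+X^2)(1+\abs X/\beta)]\leq C\la$. Since $E[AB]=0$, it follows that
\[E\bigl[\theta\tilde A\,\nabla(B_N)\bigr]=\alpha^2E[\chi_a(B_N)]+O(\La)\,.\]
Next, $\tilde A\chi_a(\tilde B)=\tilde A\chi_a(x_1)$ and $\tilde B\chi_b(x_1)$ are centered given $\mathcal F_N$. The above bound on $\chi_{bx}(x)$ has mean at most $C\la(1+\abs x/\beta)$. Integrating it from $x_1$ to $\tilde B$ gives
\[E\bigl|\tilde B\bigl(\chi_b(\tilde B)-\chi_b(x_1)\bigr)\bigr|\leq C\la E\bigl[X^2(1+\abs X/\beta)\bigr]\leq C\la\,.\]
Hence $E[\theta A_N\nabla(\tilde B)]=O(\La)$. By Lemma \ref{parts}, the expression \eqref{stein}, evaluated at $(S^A_N,S^B_N,V_N,N,B_N)$, has mean $O(\La)$. Dropping $u\beta$ from the argument of $\Phi$ costs $O(\La)$, and the two choices of $J$ bound $1_{\{a+b\leq\gamma\}}$ from above and below.
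\end{proof}

\subsection{Proof of Theorem \ref{pivot}}\label{proofpivot}
Both statistics have the form $(T-\eps/2)/s(\eps,Q)$, with $s(e,q)=(1+e^2/4)^{1/2}$ for $T^*$ and $s(e,q)=(q-3e^2/4)^{1/2}$ for $\hat T$. In both cases
\begin{equation}\label{eighth}
s(0,1)=1\,,\qquad s_q(0,1)+\tfrac12s_{ee}(0,1)=\tfrac18\,.
\end{equation}

\textit{Step 1: smoothing.} By Lemma \ref{moments} and Markov's inequality, $(\eps,Q)$ lies in the box $\{\abs e\leq\frac12,\ \abs{q-1}\leq\frac14\}$ with probability at least $1-C\La$. Redefine $s$ outside this box so that it is smooth, even in $e$, takes values in $[\frac12,2]$, and equals $1$ when $\abs e\geq1$ or $\abs{q-1}\geq1$. Fix a smooth function $\tau$ of compact support with $\abs\tau\leq1$ and $\tau(e)=e/2$ for $\abs e\leq\frac12$. For $z\in\R$ let
\[c(e,q):=\tau(e)+z\,s(e,q)\,.\]
It suffices to show that $P(T\leq c(\eps,Q))=\Phi(z)+O(\La)$. Observe that
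\begin{equation}\label{c}
\abs c\geq\abs z/2-1\,,\qquad\abs{c_e(e,q)-\tfrac12}\leq C(1+\abs z)(1\wedge\abs e)\,.
\end{equation}
In particular, $\sqrt N\abs{c(\eps,Q)-c(\eps_B,Q)}\leq C_1\beta(1+\abs z)$ with an absolute constant $C_1\geq1$. We take $C_0:=16C_1^2$ in \eqref{m0}. For $\abs u\leq1$, the function
\[\gamma^u(q,t,x):=\sqrt t\,c(x/\sqrt t,q/t)+uC_1\beta(1+\abs z)\]
satisfies $\abs z\leq5+4\abs{\gamma^u}/\sqrt t$ and is therefore a boundary. The same inequality shows that the $u$-derivative of $\Phi((\gamma^u-S_N^B)/(\alpha\sqrt N))$ is $O(\beta R/\sqrt N)$. Proposition \ref{gauss}, applied to $\gamma^{1}$ and $\gamma^{-1}$, now gives
\begin{equation}\label{step1}
P\bigl(T\leq c(\eps,Q)\bigr)=E\,\Phi\bigl((c(\eps_B,Q)-Y)/\alpha\bigr)+O(\La)\,.
\end{equation}

\textit{Step 2: a second Stein equation.} For real $y$ and $c$, let $F(y,c):=\int_0^1\phi_{1-vu^2}(c-uy)\,du$. Differentiating $\Phi((c-uy)/\sqrt{1-vu^2})$ in $u$ shows that
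\begin{equation}\label{stein2}
vF_y-yF=\Phi\bigl((c-y)/\alpha\bigr)-\Phi(c)\,.
\end{equation}
The derivatives of $F$ of order at most three are bounded by a constant times $\Gamma:=\int_0^1e^{-(c-uy)^2/4}du$. By distinguishing whether $\abs c\geq2\abs y$, one sees that $(1+\abs c)^j\Gamma\leq C(1+\abs y)^{j-1}$ for $j=0,1,2$. Put $G(y,e,q):=F(y,c(e,q))$. In view of \eqref{c}, we have the following bounds.
\begin{enumerate}[(i)]
\item A derivative of $G$ of order at most three, with $j\leq2$ differentiations in $(e,q)$, is $O((1+\abs y)^{j-1})$.
\item $\abs{G_e(y,e,q)-G_e(y,0,q)}\leq C\abs e$. To see this, write $G_e=\frac12F_c+(c_e-\frac12)F_c$.
\item The functions $G_q$ and $H:=\frac12(G-yG_y-eG_e)-qG_q$ and their $y$-derivatives are bounded. Their derivatives in $e$ and $q$ are $O(1+\abs y)$.
\end{enumerate}

We apply \eqref{M} with $g=B$ and $\Psi_n(x)=\sqrt n\,G(S^B_n/\sqrt n,x/\sqrt n,V_n/n)$. We have
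\begin{align}\label{incr}
\Delta\Psi(x)&=\sqrt N\Bigl(G\Bigl(Y+\frac{\t{}{\tilde B}}{\sqrt N},\frac x{\sqrt N},Q\Bigr)-G\Bigl(Y,\frac x{\sqrt N},Q\Bigr)\Bigr)\notag\\
&\quad+\int_0^1\bigl(H+\tilde X^2G_q\bigr)\Bigl(\frac{S^B_{N+1}}{\sqrt{N+u}},\frac x{\sqrt{N+u}},\frac{V_N+u\tilde X^2}{N+u}\Bigr)\frac{du}{\sqrt{N+u}}\,.
\end{align}
For $x=B_N$ this equals $\tilde BG_y(Y,\eps_B,Q)+O((1+\tilde X^2)/\sqrt N)$. Hence \eqref{M} becomes
\begin{equation}\label{step2}
E\bigl[(vG_y-YG)(Y,\eps_B,Q)\bigr]=E\bigl[\eps_B(\theta D_1-D_2)\bigr]+O(\La)\,,
\end{equation}
where $D_1:=\sqrt NE[\Delta\Psi(\tilde B)\mid\mathcal F_N]$ and $D_2:=\sqrt N\int\Psi_N\,d(\nu_N-\theta\nu)$.

\textit{Step 3: the contribution of the last summand.} In this step, functions without arguments are evaluated at $(Y,0,Q)$. For $x=\tilde B$, the first line of \eqref{incr} is, by (i),
\[\tilde BG_y+\frac{\tilde B^2}{\sqrt N}\Bigl(\frac12G_{yy}+G_{ye}\Bigr)+O\Bigl(\frac{R\abs{\tilde B}^3}N\Bigr)\,.\]
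In the second line, the three arguments differ from $(Y,0,Q)$ by at most $\abs{\tilde B}/\sqrt N+\abs Y/N$, $\abs{\tilde B}/\sqrt N$ and $(\tilde X^2+Q)/N$. The third difference has no effect if $Q\geq4$. So, by (iii), $H$ and $G_q$ change by
\[O\Bigl(1\wedge R\Bigl(\frac{1+\abs{\tilde X}}{\sqrt N}+\frac{\tilde X^2}N\Bigr)\Bigr)=O\Bigl(\frac{R(1+\abs{\tilde X})}{\sqrt N}\Bigr)\,.\]
Taking conditional expectations gives
\[D_1=v\bigl(\tfrac12G_{yy}+G_{ye}\bigr)+\tfrac12(G-YG_y)+(1-Q)G_q+O(\beta R/\sqrt N)\,.\]
By (ii), the function $x\mapsto\sqrt N(\Psi_N(x)-xG_e)$ has derivative $O(\abs x)$. Therefore
\[D_2=YG_e+G+O\Bigl(\int\abs{x\,\delta^B(x)}dx+\frac1{\sqrt N}\Bigr)\,.\]
Here the weight $\frac12$ of the last summand is decisive. It gives $G_e=\frac12F_c$ and $G_{ye}=\frac12F_{yc}$ at $e=0$. So, apart from $(1-Q)G_q$, the main terms of $D_1-D_2$ add up to
\[\tfrac12(\partial_y+\partial_c)(vF_y-yF)=-\tfrac12\phi(c(0,Q))\,,\]
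by \eqref{stein2}. By Lemma \ref{moments}(c), the remaining terms are $O(M^{2/3}+\beta R/\sqrt N)$. After multiplication by $\abs{\eps_B}$ they have mean $O(\La)$, because of $\abs{\eps_B}\leq M^{1/3}$ and \eqref{R}. Combining \eqref{step1}, \eqref{stein2} and \eqref{step2}, we arrive at
\[P\bigl(T\leq c(\eps,Q)\bigr)=E\bigl[\Phi(c(\eps_B,Q))-\tfrac12\eps_B\,\phi(c(0,Q))\bigr]+O(\La)\,.\]

\textit{Step 4: the denominator.} By Taylor's formula and \eqref{eighth},
\[\Phi(c(e,q))-\frac e2\phi(c(0,q))=\Phi(z)+z\phi(z)s_q(0,1)(q-1-e^2)+O\bigl(\abs e^3+\abs{q-1}^{3/2}\bigr)\,.\]
This is uniform in $z$: on the box of Step 1 the derivatives are bounded by virtue of \eqref{c}, and outside it the estimate is trivial. At $(\eps_B,Q)$ the remainder is $O(M)$. Finally, \eqref{M0} with $g=X^2-1$ and $\Psi_n=1$ gives
\[E[Q-1]=E\Bigl[\frac{X_N^2-1}{N+1}\Bigr]=E[\eps_B^2]+O(\La)\,,\]
since $\abs{X^2-B^2}\leq16\beta^2$ and $N\geq\beta^2$. This proves the theorem.\qed

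\subsection{Proofs of Theorem \ref{expansion} and Corollary \ref{twomoments}}
We make the pieces $X^{(k)}-X^{(k+1)}$ normal one after the other, in order of increasing size. The cost of step $k$ grows like $\ell_k$. Subtracting the first two Hermite terms gains a factor $v_k$, and $\sum_k\ell_kv_k\leq C\beta$.

\begin{proof}[Proof of Theorem \ref{expansion}]
Let
\[p(y,s,z):=\Phi(z)-\phi(z)\Bigl(y+\frac z2(y^2-s)\Bigr)\,,\qquad h(y,s,z):=\Phi\Bigl(\frac{z-y}{\sqrt{1-s}}\Bigr)-p(y,s,z)\,.\]
Fix $k\geq0$, and put $H:=p$ if $k=0$ and $H:=h$ otherwise. For $0\leq s\leq v_k$ we have $H_s=-\frac12H_{yy}$ and
\begin{equation}\label{H}
\abs{H_y}+\abs{zH_{yz}}\leq C(y^2+v_k)\,,\qquad\abs{H_{yy}}\leq C(\abs y+v_k)\,,\qquad\abs{H_{yyy}}\leq C\,.
\end{equation}
For $k=0$ this is clear, as $v_0=1$. For $k\geq1$, note that $-h_y=\phi_{1-s}(z-y)-\phi(z)+y\phi'(z)$ and that $\abs{z\phi_{1-s}^{(j)}(z-y)}\leq C(1+\abs y)$ for $j\leq3$. Then \eqref{H} follows from Taylor's formula if $\abs y\leq1$, and directly otherwise.

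Let $Y_k:=N^{-1/2}\sum_{j\leq N}X^{(k)}_j$, $g:=X^{(k)}-X^{(k+1)}$ and $d:=E[g^2]=v_k-v_{k+1}$. The function
\[F(w,y,z):=-\int_0^1H_y(uw+y,v_{k+1}+u^2d,z)\,du\]
satisfies $dF_w-wF=H(w+y,v_k,z)-H(y,v_{k+1},z)$. By \eqref{H}, its second derivatives in $(w,y)$ are bounded, and
\[\abs F+\abs{wF_w}+\abs{yF_y}+\abs{zF_z}+d\abs{F_w}\leq C(w^2+y^2+v_k)\,.\]
Take $\Psi_n:=\sqrt n\,F\bigl(S^g_n/\sqrt n,\,S^{X^{(k+1)}}_n/\sqrt n,\,z(n)\bigr)$ and $\varrho_k:=Y_k^2+Y_{k+1}^2+v_k$. With derivatives evaluated at $(Y_k-Y_{k+1},Y_{k+1},z(N))$,
\[\Delta\Psi=\tilde gF_w+\tilde X^{(k+1)}F_y+O\Bigl(\bigl(\varrho_k+\tilde g^2+(\tilde X^{(k+1)})^2\bigr)/\sqrt N\Bigr)\,.\]
Since $\abs g\leq2\ell_{k+1}$ and $g$ is orthogonal to $X^{(k+1)}$, identity \eqref{M0} yields
\begin{equation}\label{stepk}
\bigl|E\bigl[H(Y_k,v_k,z(N))-H(Y_{k+1},v_{k+1},z(N))\bigr]\bigr|\leq C\ell_{k+1}E\bigl[\varrho_k/\sqrt N\bigr]\,.
\end{equation}
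For $k=0$ the right hand side is $O(\La)$ by \eqref{R}. For $k\geq1$, Lemma \ref{moments}(a) and \eqref{vk} give
\[E\bigl[Y_k^2/\sqrt N\bigr]\leq6v_kE[N^{-1/2}]+4E\bigl[X_N^21_{\{\abs{X_N}>\ell_k\}}N^{-3/2}\bigr]\,.\]
As $\sum_{k\geq1}\ell_kx^21_{\{\abs x>\ell_k\}}\leq2\abs x^3$, the sum of the bounds \eqref{stepk} over $k\geq1$ is $O(\La)$. Moreover, $v_k\to0$, $Y_k\to0$ in $L^2$ and $\abs{h(y,s,z)}\leq C(\abs y+y^2+s)$. Consequently,
\[E[h(Y,v,z(N))]=O(\La)\,,\qquad E[p(T,1,z(N))-p(Y,v,z(N))]=O(\La)\,.\]
Proposition \ref{gauss} with $\gamma=\sqrt t\,z(t)$ says that $P(T\leq z(N))=E[(h+p)(Y,v,z(N))]+O(\La)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{twomoments}]
For constant $z$, Theorem \ref{expansion} reads
\begin{equation}\label{const}
P(T\leq z)=\Phi(z)-\phi(z)\bigl(\kappa_1+z\kappa_2/2\bigr)+O(\La)\,.
\end{equation}
This proves (a); for the lower bound take $z=0$ and $z=1$.

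For (b) we may assume that $N$ is bounded. Identity \eqref{M0} with $g=X$ and $\Psi_n=\sqrt n$ gives $\kappa_1=E[\eps\theta/(1+\sqrt\theta)]$, so that $\abs{\kappa_1}\leq\La^{1/3}$. With $\Psi_n=S_n$ it gives $\kappa_2=E[\theta\eps T]-E[1-\theta]$. By Lemma \ref{moments}(a), $E[(\eps^2+T^2)/\sqrt N]\leq C\La$, and hence $\kappa_2=E[\eps T]+O(\La)$.

Let $L(x,y):=2x^3y/(x^2+y^2)$. The kernel $xy-L(x,y)$ is antisymmetric. If $\pi$ is the law of $X$ and $\pi_N$ the empirical law of $X_1,\dotsc,X_N$, then Lemma \ref{exchange} gives
\[E[\eps T]=E\int L(x,X_N)\,(\pi_N-\theta\pi)(dx)\,.\]
Since $\abs{L(x,y)}\leq2\abs{xy}$, replacing $\theta$ by $1$ costs at most $2E[\abs\eps/\sqrt N]\leq C\La$. Furthermore, $\int(L_x(x,y)/x)^2dx\leq C\abs y$. By integration by parts and the Cauchy-Schwarz inequality, the integral against $\pi_N-\pi$ is $O(\abs\eps^{1/2}M^{1/2})=O(M^{2/3})$. This proves (b).

For (c) we may assume that $\La$ is small. By Taylor's formula,
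\[\Phi\Bigl(\frac{z-\kappa_1}{\sqrt{1+\kappa_2-\kappa_1^2}}\Bigr)=\Phi(z)-\phi(z)\bigl(\kappa_1+z\kappa_2/2\bigr)+O\bigl(\abs{\kappa_1}^3+\abs{\kappa_2}^{3/2}\bigr)\,.\]
Now use (b) and \eqref{const}.
\end{proof}

\section{Applications}\label{apps}
We keep the assumptions made at the beginning of Section \ref{setup}, with general $\sigma$. Let $\mu:=E[N]<\infty$ and $\mathcal E:=\dK(T^*,\zeta)\vee\dK(\hat T,\zeta)$. Theorem \ref{pivot} and \eqref{pilot}, applied to $N\vee m$, give
\begin{equation}\label{anym}
\mathcal E\leq\frac{C\beta}{\sqrt m}+P(N<m)\qquad(m=1,2,\dotsc)\,.
\end{equation}

\subsection{The Poisson and binomial cases}
\begin{theorem}\label{smallvar}
Every permutation invariant stopping time satisfies
\[\mathcal E\leq\frac{C\beta}{\sqrt\mu}+\frac{4\Var(N)}{\mu^2}\,.\]
\end{theorem}

\begin{proof}
Take $m=\lceil\mu/2\rceil$ in \eqref{anym} and use Chebyshev's inequality.
\end{proof}

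So the rate is $\mu^{-1/2}$ whenever $\Var(N)=O(\mu^{3/2})$. For example, let $N$ be the first time at which the sum of nonnegative costs $\tau(\eta_j)$ exceeds a given level. For exponential costs $N-1$ is Poisson, and for geometric costs it is binomial. The summands may depend on the costs in any way.

\subsection{Negative binomial and geometric sums}
Call $\eta_j$ a success if it lies in a given set of probability $p>0$, and let $J_j$ be the indicator of this event. Let $N$ be the time of the $r$-th success, so that $\mu=r/p$.

\begin{theorem}
If $r\geq2$, then $\mathcal E\leq C\beta/\sqrt\mu$ for every joint law of $X_1$ and $J_1$. If $r=1$, then
\[\mathcal E\leq C\bigl(\beta\sqrt p+\sigma^{-3}E[\abs{X_1}^3J_1]\bigr)\,.\]
\end{theorem}

\begin{proof}
The variable $X_N$ is independent of $N$, and $E\abs{X_N}^3=E[\abs{X_1}^3J_1]/p\leq\sigma^3\beta\mu$. For $r\geq2$, counting pairs of successes gives $P(N\leq n)\leq\binom n2p^2/\binom r2\leq2(n/\mu)^2$. Hence $E[N^{-s}]\leq C\mu^{-s}$ for $s\in\{\frac12,\frac32\}$. For $r=1$ we have $E[N^{-3/2}]\leq3p$, and $E[N^{-1/2}]\leq2\sqrt p$ by \cite[Lemma 3.1]{Dob12}. Now apply Theorem \ref{pivot}.
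\end{proof}

\subsection{Hitting times of increasing properties}
Suppose that $N$ does not depend on $\eta_0$. Examples are the times at which a random multigraph becomes connected, a collection of coupons is complete, or the convex hull of the sample contains a given point. Without any information on $N$ beyond its mean, we obtain the following slower rate.

\begin{theorem}
Every non-randomized permutation invariant stopping time satisfies $\mathcal E\leq C(\beta^2/\mu)^{1/3}$.
\end{theorem}

\begin{proof}
We use the block argument familiar from the theory of thresholds, cf. \cite{BoTh}. Almost surely, if $N>km$, then none of the first $k$ blocks of $m$ observations would have caused stopping on its own. Thus $P(N>km)\leq P(N>m)^k$, and so $\mu\leq m/P(N\leq m)$. Take $m=\lceil(\beta\mu)^{2/3}\rceil$ in \eqref{anym}.
\end{proof}

\subsection{Optimality}
The order $m^{-1/2}$ in \eqref{main} cannot be improved: for $N=m$ and symmetric summands with values $\pm1$, both $T^*$ and $\hat T$ have atoms of this order. We finally show that the correction is needed, and that its coefficients are the only possible ones among the statistics
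\[T_{u,w}:=\frac{S_N-uX_N}{\sqrt{N\sigma^2+wX_N^2}}\qquad(u\in\R,\ w\geq0)\,.\]
Note that $T_{0,0}=T$ and $T_{1/2,1/4}=T^*$.

\begin{prop}
For each $m\geq2$ there are summands with $\beta\leq C$ and a permutation invariant stopping time $N\geq m$ such that, for fixed $u,w$ and all large $m$,
\[\dK(T_{u,w},\zeta)\geq\begin{cases}c\,m^{-1/6}&\text{if }u\neq\frac12\,,\\ c\,m^{-1/3}&\text{if }u=\frac12\text{ and }w\neq\frac14\,,\end{cases}\]
where $c>0$ depends only on $u$ and $w$.
\end{prop}

\begin{proof}
Let $\eta_j=(\zeta_j,J_j)$, where $\zeta_j$ is standard normal and $J_j$ is an independent Bernoulli variable with mean $1/m$. Put
\[X_j:=\zeta_j+m^{1/3}(J_j-1/m)\,,\qquad N:=\min\{n\geq m:J_1+\dots+J_n\geq1\}\,.\]
Then $1\leq\sigma^2\leq2$ and $\beta\leq C$. Given all the $J_j$ and $\zeta_N$, the variable $S_N/\sqrt N$ is normal with variance $1-1/N$. The event $\Omega_0:=\{m<N\leq2m,\ \abs{\zeta_N}\leq1\}$ has probability bounded away from zero. On $\Omega_0$, the conditional mean of $S_N/\sqrt N$ is bounded and $X_N/\sqrt N$ is positive and of exact order $m^{-1/6}$.

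We have $\{T_{u,w}\leq0\}=\{S_N\leq uX_N\}$, and the negative part of $X_N$ has mean at most $2$. For $u\neq\frac12$ it follows, with constants depending on $u$, that
\[\abs{P(T_{u,w}\leq0)-P(T^*\leq0)}\geq c\,m^{-1/6}-O(m^{-1/2})\,.\]
If $u=\frac12$ and $w\neq\frac14$, then the events $\{T_{u,w}\leq1\}$ and $\{T^*\leq1\}$ are nested. On $\Omega_0$, the corresponding thresholds for $S_N/\sqrt N$ are bounded and differ by at least $c\,m^{-1/3}$. So the two probabilities differ by at least a constant multiple of $m^{-1/3}$. In both cases the claim follows, because $\dK(T^*,\zeta)=O(m^{-1/2})$ by Theorem \ref{pivot}.
\end{proof}

\end{document}
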